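# Quadratic Convergence without Regularity: A Path Extrapolation Scheme for Analytic Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe a Newton method for the mixed complementarity problem which retains R-quadratic convergence when the solutions are rank deficient, degenerate or not isolated. Suppose that the function is analytic, and that the box is bounded or a standard growth condition holds. Then, in exact arithmetic and from almost every starting point, the method comes within $\epsilon$ of a solution after $O(\log\log(1/\epsilon))$ evaluations and linear solves. The constant depends on the problem and the starting point. Only first derivatives are used, and no information about the singularity is supplied. A variant using second derivatives has the same rate from almost every point near an arbitrary zero of an analytic system. We also show that the work per iteration must depend on the problem: no deterministic method using derivatives of bounded order attains a fixed order greater than one, per evaluation, on all analytic problems.

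## 1 Introduction

Near a regular zero, each step of Newton's method doubles the number of correct digits. For complementarity problems, the pathsearch of Ralph [21] and the PATH solver of Dirkse and Ferris [7] combine this behavior with global convergence. Their theorems require the linearized problems to be uniformly invertible, and [7] singles out rank deficiency at a solution as an unresolved difficulty. Already for $z^3=0$, a Newton step only multiplies the error by $2/3$. In several variables the iteration may fail to converge at all [10].

Several remedies are known for particular singularities. A Lipschitzian error bound restores quadratic convergence [9, 28]. Lee and Wright [14] obtain superlinear convergence under Hölderian error bounds whose exponent is not too small, and Oberlin and Wright [20] accelerate Newton's method at 2-regular solutions. Deflation [11, 15] treats general singularities, but it enlarges the system and needs derivatives whose order grows with the singularity. For polynomial data, the algebraic algorithms of Renegar [22] have a $\log\log(1/\epsilon)$ dependence on the accuracy.

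The closest work concerns the end of a homotopy path. Morgan, Sommese and Wampler [19] estimate a singular endpoint by fitting a fractional power series to the path; see also [26]. Stoer, Wechs and Mizuno [27] exploit such a series for sufficient linear complementarity problems. Recently, Karapetyants, Kolmogorov and Zapata [13] gave a superlinearly convergent endgame for polynomial systems of corank one.

Our aim is to obtain global and quadratic convergence with no regularity assumption, using Newton steps on systems of the original size. We work with the following problem.

**Definition 1 (MCP)** *Let $B:=\{z\in\mathbb R^n \mid l\le z\le u\}$, where $-\infty\le l_i<u_i\le+\infty$, and let $f:B\to\mathbb R^n$. A point $z\in B$ solves the mixed complementarity problem if, for each $i$,*
$$f_i(z)>0\ \Rightarrow\ z_i=l_i,\qquad f_i(z)<0\ \Rightarrow\ z_i=u_i .$$

Economic models often contain real powers of variables that may vanish, so we admit more than analytic functions.

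**Definition 2** *The* definable *sets form the smallest family which is closed under finite unions, complements, products and coordinate projections, and which contains*

- *the semialgebraic sets,*
- *the graphs, over compact boxes, of functions analytic near those boxes, and*
- *the graphs of $t\mapsto t^r$ on $t>0$, for all real $r$.*

*A function is definable if its graph is. We call $f$* tame *if it is continuous on $B$, of class $C^2$ in the interior of $B$, and definable on every compact box in $B$.*

**Example 3** A function analytic on a neighborhood of $B$ is tame. When $l\ge0$, so are sums and products of such functions and of monomials $z_1^{r_1}\cdots z_n^{r_n}$ with real $r_i\ge0$.

The main idea is that a path with a singular endpoint looks simple as a function of $\log t$. To high accuracy it is a finite sum of exponentials, so advancing along it by a fixed stride is a linear operation. We fit this operation to points already computed, and square it to double the stride. The exponents are never computed.

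Section 2 describes the algorithm. Section 3 proves global R-quadratic convergence from almost every starting point, for tame $f$ satisfying a growth condition. Section 4 treats arbitrary solutions of analytic problems locally, using second derivatives. Section 5 shows that the work per iteration cannot be bounded independently of the problem, and Section 6 concludes.

We use the following notation. Vectors carry the Euclidean norm, with unit ball $\mathbb B$, and matrices carry the Frobenius norm. The projection onto $B$ is $\pi_B$. A sequence converges R-quadratically if its $j$th error is at most $c\,\vartheta^{2^j}$ for some $c>0$ and $\vartheta\in(0,1)$. All arithmetic is exact.

## 2 The STRIDE Algorithm

As in [7], we seek a zero of Robinson's normal map [23],
$$f_B(x):=f(\pi_B(x))+x-\pi_B(x).$$
If $f_B(x)=0$, then $\pi_B(x)$ solves the MCP.

The algorithm has four parts: an approximation of $f_B$, a slow procedure which generates a path, a fast procedure which extrapolates it, and a watchdog which supervises the fast procedure.

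### 2.1 Approximation

We use a probability-one homotopy [6] with a smoothed projection [5]. Homotopies of this kind were applied to the MCP by Billups and Watson [2]. For $t>0$, put
$$e_t(\sigma):=\tfrac12\left(\sqrt{\sigma^2+4t^2}-|\sigma|\right),\qquad e_t(\pm\infty):=0,$$
$$\pi_t(x)_i:=\pi_B(x)_i+e_t(x_i-l_i)-e_t(x_i-u_i).$$
The absolute values cancel the kinks of $\pi_B$. Thus $\pi_t(x)_i$ is analytic and semialgebraic in $(x_i,t)$, and it increases strictly from $l_i$ to $u_i$ as $x_i$ runs through $\mathbb R$. In particular, $\pi_t(x)$ is interior to $B$. Since $0\le e_t(\sigma)\le t$ and $|\sigma|e_t(\sigma)\le t^2$,
$$|\pi_t(x)_i-\pi_B(x)_i|\le t,\qquad |x_i-\pi_B(x)_i|\;|\pi_t(x)_i-\pi_B(x)_i|\le t^2. \tag{1}$$
Given a starting point $a\in\mathbb R^n$, define
$$H(x,t):=(1-t)\big[f(\pi_t(x))+x-\pi_t(x)\big]+t(x-a). \tag{2}$$

Section 4 uses a second homotopy, so we state the algorithm for general data:

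- a closed set $\Omega\subset\mathbb R^n$ with $a$ in its interior;
- a continuous map $\Phi$ on $\Omega$, whose zero is sought;
- a $C^2$ map $H:\operatorname{int}\Omega\times(0,\infty)\to\mathbb R^n$ with $H(x,1)=x-a$.

For the MCP we take $\Omega=\mathbb R^n$, $\Phi=f_B$, and $H$ from (2).

### 2.2 Path Generation

Wherever the $n\times(n+1)$ matrix $\nabla H$ has rank $n$, let $\tau$ be the unit vector satisfying
$$\nabla H\,\tau=0,\qquad \det\begin{bmatrix}\nabla H\\ \tau^\top\end{bmatrix}<0 .$$
This vector field is locally Lipschitz, and at $(a,1)$ its $t$-component is negative.

The *$i$th trace* consists of $i^2$ Euler steps of length $1/i$ along $\tau$, starting at $(a,1)$. It stops early if the next vertex would lie outside the domain of $\tau$. For each integer $\sigma\ge1$, the *sample* $\xi_\sigma$ is the $x$-part of the first vertex with $t\le2^{-\sigma}$, if such a vertex exists. A trace yields finitely many samples.

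Euler's method is chosen for definiteness. The proofs use only its convergence on compact arcs.

### 2.3 Path Extrapolation

Fix integers $k,s\ge1$ and put
$$s_j:=s+2^j-1,\qquad t_j:=2^{-s_j}\qquad(j\ge0).$$
The strides $s_{j+1}-s_j$ double at each step, and $s_{j+1}\le2s_j$.

The *$j$th window* is a list of points $x^j_0,\dots,x^j_{2k-2}$, where $x^j_i$ is meant to be a zero of $H(\cdot,2^{-i}t_j)$. The $j$th iterate is $x^j:=x^j_0$. We arrange the window in the $k\times kn$ block Hankel matrix
$$X_j:=\big[(x^j_{\alpha+\beta})^\top\big]_{\alpha,\beta=0}^{k-1}.$$

An *extrapolation step* produces window $j+1$ from windows $j-1$ and $j$ as follows.

1. *Fit.* Let $W_j\in\mathbb R^{k\times k}$ be any solution of
$$\text{minimize }\ \|X_j-WX_{j-1}\|^2\quad\text{subject to }\ |W_{\alpha\beta}|\le s_j\ \text{ for all }\alpha,\beta. \tag{3}$$
2. *Predict.* Form $W_j^2X_j$. For each $i=0,\dots,2k-2$, read off a point from one of its blocks with $\alpha+\beta=i$.
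3. *Correct.* Apply three Newton steps for $H(\cdot,2^{-i}t_{j+1})=0$ to that point. The result is $x^{j+1}_i$.

Problem (3) splits into $k$ box-constrained least squares problems in $k$ variables. Once their Gram matrices are formed, they can be solved in a number of operations depending only on $k$.

Fitting a linear map between shifted data matrices is familiar from the matrix pencil method [12] and dynamic mode decomposition [24]. Here the fitted map is used only for prediction. The bounds in (3) make it unnecessary to decide the rank of $X_{j-1}$.

### 2.4 Watchdog Stabilization

We do not know in advance how large $k$ and $s$ must be. Following the watchdog idea in [7], we accept fast steps as long as their lengths and residuals meet a shrinking tolerance:
$$\|x^{j+1}-x^j\|+\|\Phi(x^{j+1})\|\le t_j^{1/k}. \tag{4}$$

**Algorithm STRIDE**

1) Set $i=1$.

2) Compute the $i$th trace and its samples.

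3) For each pair $(k,s)$ such that $\xi_s,\dots,\xi_{s+2k-1}$ exist, make the following *attempt*.

   - Take $\xi_s,\dots,\xi_{s+2k-2}$ as window $0$ and $\xi_{s+1},\dots,\xi_{s+2k-1}$ as window $1$.
   - Perform extrapolation steps for $j=1,2,\dots$.
   - Abandon the attempt if a Newton matrix is singular, a point leaves $\operatorname{int}\Omega$, or (4) fails.

4) Increment $i$ and go to Step 2.

One iteration of an attempt, including the test (4), uses fewer than $6k$ evaluations, fewer than $6k$ linear solves of order $n$, and one problem (3).

We say that the algorithm *succeeds* if it reaches an attempt which is never abandoned. Only finitely much work precedes that attempt. Since $s_j\ge2^j$ and $1-2^{-1/k}\ge1/(2k)$, summing (4) shows that its iterates converge to a point $x^*\in\Omega$ with
$$\Phi(x^*)=0,\qquad \|x^j-x^*\|\le 2k\,2^{-2^j/k}\quad(j\ge1). \tag{5}$$
Success therefore implies R-quadratic convergence, with total work $O(\log\log(1/\epsilon))$ for accuracy $\epsilon$.

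## 3 A Global Convergence Result

We first quote the properties of definable sets that we need. Part (b) is due to Miller [17]; for the others see [8].

**Lemma 4**

*(a) Closures of definable sets are definable. So are sums, products, quotients, compositions and derivatives of definable functions, and their finite suprema over definable families of sets.*

*(b) For small $t>0$, a definable function of one variable either vanishes identically or equals $t^{r_0}F(t^{r_1},\dots,t^{r_d})$. Here $r_0\in\mathbb R$, $r_1,\dots,r_d>0$, and $F$ is analytic near $0$ with $F(0)\ne0$.*

*(c) If $Z\subset\mathbb R^n\times(0,1)$ is definable and of dimension one, then for some $\bar t>0$ its part over $(0,\bar t)$ is a finite disjoint union of graphs of definable $C^1$ functions on $(0,\bar t)$.*

*(d) Every point in the closure of a definable set $Z$ is the limit, as $t\downarrow0$, of a definable $C^1$ curve in $Z$.*

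*(e) A definable set has a finite partition into definable $C^1$ manifolds, called strata, satisfying Whitney's condition (a). That is, if points of one stratum converge to a point $y$ of a stratum $S$, and their tangent spaces converge, then the limit contains the tangent space of $S$ at $y$.*

The next lemma is the core of the argument. It allows the Jacobian to degenerate like any power of $t$.

**Lemma 5** *Let $H(x(t),t)=0$ for small $t>0$. Let $D\ge1$ and $N:=16D+3$, and suppose that*

*(P1) for small $t$, $\|\nabla_xH(x(t),t)^{-1}\|\le t^{-D}$, and $\nabla_xH(\cdot,t)$ is defined and Lipschitz of modulus $t^{-D}$ on $x(t)+t^{2D}\mathbb B$;*

*(P2) $x(t)=\sum_{\nu=1}^q c_\nu t^{r_\nu}+O(t^N)$, with distinct $r_\nu\ge0$ and nonzero $c_\nu\in\mathbb R^n$.*

*Fix $k\ge\max\{q,1\}$. For all sufficiently large $s$, if*
$$\|x^j_i-x(2^{-i}t_j)\|\le t_j^N\qquad(0\le i\le 2k-2) \tag{6}$$
*holds for $j=0,1$, then all extrapolation steps are defined and (6) holds for every $j$.*

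**Proof** Throughout, $c$ denotes constants independent of $s$ and $j$. Put $\lambda_\nu:=2^{-r_\nu}\in(0,1]$ and $\Lambda:=\operatorname{diag}(\lambda_\nu)$. Let $V$ be the $k\times q$ matrix with entries $\lambda_\nu^\alpha$, and let $C$ be the $q\times kn$ matrix with blocks $\lambda_\nu^\beta c_\nu^\top$, where $0\le\alpha,\beta<k$.

The Vandermonde matrix $V$ has a left inverse $V^+$. If $y^\top C=0$, then $\sum_\nu\lambda_\nu^\beta y_\nu c_\nu=0$ for all $\beta<k$. This forces every $y_\nu c_\nu$ to vanish, so $y=0$. Hence $C$ has a right inverse $C^+$. Define
$$M(\sigma):=V\Lambda^\sigma C,$$
with all such products taken to be zero when $q=0$. By (P2), the $(\alpha,\beta)$ block of $M(\sigma)$ is within $c\,2^{-N\sigma}$ of $x(2^{-\sigma-\alpha-\beta})^\top$.

Assume (6) for $j-1$ and $j$. Write $J:=s_j-s_{j-1}$ and $\epsilon:=t_{j-1}^N$. Then
$$\|X_{j-1}-M(s_{j-1})\|\le c\epsilon,\qquad\|X_j-M(s_j)\|\le c\epsilon. \tag{7}$$

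We first bound the residual of the fit. The matrix $W^*:=V\Lambda^JV^+$ is bounded independently of $J$, so it is feasible in (3) when $s$ is large. It satisfies $W^*M(s_{j-1})=M(s_j)$. By (7) and the optimality of $W_j$,
$$\|X_j-W_jX_{j-1}\|\le c\epsilon.$$
Now set
$$E(\sigma):=M(\sigma+J)-W_jM(\sigma)=(V\Lambda^J-W_jV)\Lambda^\sigma C .$$
Since $\|W_j\|\le ks_j$, another use of (7) gives $\|E(s_{j-1})\|\le c\,s_j\epsilon$.

The matrix $W_j$ need not be close to $W^*$. Nevertheless it is accurate on the whole remaining path, because for $\sigma\ge s_{j-1}$,
$$E(\sigma)=E(s_{j-1})\,C^+\Lambda^{\sigma-s_{j-1}}C,\qquad\text{so that}\qquad\|E(\sigma)\|\le c\,s_j\epsilon .$$
As $s_{j+1}=s_j+2J$, we have
$$M(s_{j+1})-W_j^2X_j=E(s_j+J)+W_jE(s_j)+W_j^2\big(M(s_j)-X_j\big).$$
Each predicted point therefore has error at most
$$c\,s_j^2\,t_{j-1}^N\le t_{j-1}^{N-1}\le t_{j+1}^{(N-1)/4}=t_{j+1}^{4D+1/2}. \tag{8}$$
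The first inequality holds for large $s$ because $s_j\le2s_{j-1}$. The second uses $s_{j+1}\le4s_{j-1}$.

It remains to examine the corrector. Let $t=2^{-i}t_{j+1}$, and suppose that $e:=\|x-x(t)\|\le t^{2D}/2$. By (P1), $\nabla_xH(x,t)$ is invertible and its inverse has operator norm at most $2t^{-D}$. A Newton step from $x$ thus has error at most $t^{-2D}e^2$. In other words, the scaled error $t^{-2D}e$ is replaced by at most its square.

By (8), the scaled error of the prediction is at most $c\,t_{j+1}^{2D+1/2}$, which is below $1/2$ for large $s$. After three steps the error is at most $c\,t_{j+1}^{16D+4}\le t_{j+1}^N$. This is (6) for $j+1$. □

We now show that the algorithm finds a path to which Lemma 5 applies.

**Lemma 6** *Let $\Gamma$ be the connected component of $\{(x,t)\mid H(x,t)=0,\ 0<t\le1\}$ containing $(a,1)$. Suppose that*

*(i) $\nabla H$ has rank $n$ at every zero of $H$ with $0<t\le1$;*

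*(ii) $\Gamma\subset K\times(0,1]$ for a compact set $K$, and $K$ has a bounded open neighborhood $U\subset\operatorname{int}\Omega$ such that $\Phi$ is definable on $U$ and $H$ is definable on $U\times(0,1)$;*

*(iii) $\Phi(\bar x)=0$ whenever $(\bar x,0)$ is in the closure of $\Gamma$.*

*Then Algorithm STRIDE succeeds.*

**Proof** By (i), $\Gamma$ is a one-dimensional manifold. Follow the integral curve of $\tau$ from $(a,1)$. It cannot return to $t=1$, since $(a,1)$ is the only zero there and $\tau$ points downward at that point. If $t$ were bounded away from zero along the curve, then by (ii) the curve would remain in a compact part of the manifold. It would then be periodic and return to $(a,1)$. Hence $t$ takes arbitrarily small values.

Apply Lemma 4(c) to the zeros of $H$ in $U\times(0,1)$. On each resulting graph, differentiation gives $\nabla_tH=-\nabla_xH\,x'(t)$. By (i), $\nabla_xH$ is therefore nonsingular, and the $t$-component of $\tau$ does not vanish. Once the integral curve passes below $\bar t$, it consequently descends along a single graph $x(t)$ and never leaves it.

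The function $x(t)$ is bounded and definable. Apply Lemma 4(b) to its coordinates and truncate the Taylor series of the functions $F$. This gives (P2) for every $N$, and shows that $x(t)$ has a limit $\bar x$. By (iii), $\Phi(\bar x)=0$.

Choose $\delta>0$ with $K+\delta\mathbb B\subset U$. The functions
$$t\mapsto\|\nabla_xH(x(t),t)^{-1}\|,\qquad t\mapsto\max_{\|x-x(t)\|\le\delta}\|\nabla_x^2H(x,t)\|$$
are finite and definable. By Lemma 4(b), both are at most $t^{-D}$ for some $D\ge1$ and all small $t$. This gives (P1).

Similarly, $h\mapsto\max_{\|x-\bar x\|\le h}\|\Phi(x)\|$ is definable and tends to zero with $h$. Hence there is $\rho\in(0,1]$ such that, for small $t$ and for $x$ near $\bar x$,
$$\|x(t)-\bar x\|\le c\,t^\rho,\qquad\|\Phi(x)\|\le c\,\|x-\bar x\|^\rho .$$

Fix $k>\max\{q,\rho^{-2}\}$, where $q$ corresponds to $N=16D+3$. Whenever (6) holds for $j$ and $j+1$, the left side of (4) is at most $c\,t_j^{\rho^2}$. We can therefore fix $s$ so large that $2^{-s}<\bar t$, Lemma 5 applies, and (6) implies (4). An attempt with this pair $(k,s)$ is never abandoned if its first two windows satisfy (6).

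Finally, the traces converge uniformly to the integral curve on each compact arc. The curve crosses each level $t=2^{-\sigma}$, $\sigma\ge s$, exactly once and transversally. Hence $\xi_\sigma\to x(2^{-\sigma})$ as $i\to\infty$, for $s\le\sigma\le s+2k-1$. For large $i$, the first two windows of the attempt $(k,s)$ satisfy (6). The algorithm either reaches this attempt or remains forever in an earlier one. In both cases it succeeds. □

We can now prove the main result. It places no condition on the rank of $\nabla f$, on strict complementarity, or on the structure of the solution set.

**Theorem 7** *Suppose that*

*(H1) $f$ is tame; for example, $f$ is analytic on a neighborhood of $B$;*

*(H2) there are $\hat z\in B$ and $R>0$ such that $f(z)^\top(z-\hat z)\ge0$ for all $z\in B$ with $\|z\|\ge R$.*

*Then for almost every $a\in\mathbb R^n$, Algorithm STRIDE with the homotopy (2) succeeds. If $f$ is also monotone, it succeeds for every $a$.*

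*The points $\pi_B(x^j)$ of the final attempt converge R-quadratically to a solution of the MCP. They are within $\epsilon$ of it after a total of $O(\log\log(1/\epsilon))$ evaluations of $f$ and $\nabla f$, linear solves and further arithmetic operations. The implied constant depends on $f$, $B$ and $a$.*

**Proof** We verify the hypotheses of Lemma 6. The equation $H(x,t)=0$ says that $a$ is the value at $(x,t)$ of the $C^2$ map
$$(x,t)\mapsto x+\frac{1-t}{t}\big[f(\pi_t(x))+x-\pi_t(x)\big].$$
By Sard's theorem, almost every $a$ is a regular value of this map, and (i) holds for such $a$.

If $f$ is monotone, let $\Pi:=\nabla_x\pi_t$, a diagonal matrix with entries in $(0,1]$. For $0<t\le1$, the matrix
$$\nabla_xH\;\Pi^{-1}=(1-t)\nabla f+(\Pi^{-1}-I)+tI$$
is positive definite. In this case (i) holds for every $a$.

Next let $H(x,t)=0$ with $0<t\le1$, and put $z:=\pi_t(x)$ and $\bar z:=\pi_B(x)$. The equation can be written
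$$(1-t)f(z)+(x-z)+t(z-a)=0. \tag{9}$$
The projection inequality $(x-\bar z)^\top(\bar z-\hat z)\ge0$ and (1) give
$$
\begin{aligned}
(x-z)^\top(z-\hat z)&=(x-\bar z)^\top(\bar z-\hat z)+(x-\bar z)^\top(z-\bar z)+(\bar z-z)^\top(z-\hat z)\\
&\ge-nt^2-\sqrt n\,t\,\|z-\hat z\| .
\end{aligned}
$$
If $\|z\|\ge R$, multiply (9) by $(z-\hat z)^\top$, use (H2), and divide by $t$. This yields
$$(z-a)^\top(z-\hat z)\le n+\sqrt n\,\|z-\hat z\|.$$
Thus $z$ is bounded independently of $t$, and by (9) so is $x$. Together with (H1) and Lemma 4(a), this proves (ii).

By (1) and the continuity of $f$ on $B$, we have $H(x,t)\to f_B(\bar x)$ as $(x,t)\to(\bar x,0)$. This proves (iii). The conclusions follow from Lemma 6, the estimate (5), and the nonexpansiveness of $\pi_B$. □

Note that (H2) holds vacuously when $B$ is bounded. It also holds for every monotone problem which has a solution, with $\hat z$ equal to that solution.

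Lemma 5 is not tied to the homotopy (2). Consider a bounded solution path of a real or complex polynomial homotopy, with $\nabla_xH$ nonsingular for $t>0$. Such a path is semialgebraic, so it satisfies (P1) and (P2) by the argument in Lemma 6. The extrapolation step thus gives an R-quadratic endgame at endpoints of any corank.

## 4 A Local Convergence Result

Some solutions disappear under arbitrarily small perturbations, as the zero of $z^2$ does, and the homotopy (2) need not lead to them. We now show that such solutions can also be computed at a quadratic rate.

We first write the MCP as a system $G(y)=0$ in the variables $y=(z,w,v,w',v')\in\mathbb R^{5n}$:
$$f_i(z)=w_i^2-v_i^2,\qquad z_i-l_i=(w_i')^2,\quad w_iw_i'=0,\qquad u_i-z_i=(v_i')^2,\quad v_iv_i'=0. \tag{10}$$
If $l_i=-\infty$, its pair of equations is replaced by $w_i=w_i'=0$, and similarly if $u_i=+\infty$. A point $z$ solves the MCP exactly when it extends to a zero of $G$. The map $G$ is analytic wherever $f$ is.

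For any analytic map $G$, square or not, put $\Theta:=\frac12\|G\|^2$. We apply the algorithm with
$$\Phi:=G,\qquad H(y,t):=(1-t)\nabla\Theta(y)+t(y-a). \tag{11}$$
The Newton steps now involve second derivatives of $G$.

The issue is to keep the path from escaping along a set of nonisolated zeros. The following lemma does this. Its proof combines a curve selection argument in the style of Milnor [18] with the use of stratified graphs in [3].

**Lemma 8** *Let $\Theta\ge0$ be analytic near $y^*$, with $\Theta(y^*)=0$. For every sufficiently small $r>0$:*

*(a) $\Theta$ vanishes at each of its critical points in $y^*+r\mathbb B$;*

*(b) there is $\delta\in(0,r)$ such that $a-y\ne\lambda\nabla\Theta(y)$ whenever $\|a-y^*\|\le\delta$, $\|y-y^*\|=r$ and $\lambda\ge0$.*

**Proof** Take $y^*=0$. The Łojasiewicz inequality [16] gives $c>0$ and $\alpha\in(0,1)$ such that $\|\nabla\Theta\|\ge c\,\Theta^\alpha$ on a small open ball about $0$. We work in this ball. Part (a) follows at once.

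The function $\varphi:=\Theta^{1-\alpha}$ is continuous and definable. Where $\Theta>0$, it is smooth, its gradient has the direction of $\nabla\Theta$, and $\|\nabla\varphi\|\ge c(1-\alpha)$.

Let $Z$ be the set of $y\ne0$ for which there is a sequence $y^i\to y$ with
$$\Theta(y^i)>0,\qquad \frac{\nabla\Theta(y^i)}{\|\nabla\Theta(y^i)\|}\to-\frac{y}{\|y\|}.$$
This set is definable by Lemma 4(a). If (b) fails for some $r$, then letting $\delta\downarrow0$ and passing to a subsequence produces a point of $Z$ of norm $r$. It therefore suffices to show that $0$ is not in the closure of $Z$.

Suppose that it is. By Lemma 4(d), there is a definable curve $\gamma(t)\in Z$ tending to $0$. Stratify the graph of $\varphi$ as in Lemma 4(e). For small $t$, the curve $(\gamma,\varphi\circ\gamma)$ lies in a single stratum. By Lemma 4(b), it is $C^1$ and satisfies
$$\gamma^\top\gamma'>0,\qquad(\varphi\circ\gamma)'\ge0. \tag{12}$$

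Fix such a $t$, and let $y^i\to\gamma(t)$ be as in the definition of $Z$. After passing to a subsequence, the points $(y^i,\varphi(y^i))$ lie in one stratum and its tangent spaces at these points converge. These tangent spaces are orthogonal to $(\nabla\varphi(y^i),-1)$. Since $\|\nabla\varphi(y^i)\|$ is bounded away from zero, a subsequence of these vectors, normalized, converges to
$$(-\mu_1\gamma(t),\,-\mu_2)\qquad\text{with }\mu_1>0,\ \mu_2\ge0 .$$
By Whitney's condition, this limit is orthogonal to $(\gamma'(t),(\varphi\circ\gamma)'(t))$. That contradicts (12). □

**Theorem 9** *Let $G$ be analytic on a neighborhood of a closed set $\Omega$, and let $y^*$ be any zero of $G$ in the interior of $\Omega$. There is $\delta>0$ such that, for almost every $a\in y^*+\delta\mathbb B$, Algorithm STRIDE with the data (11) succeeds.*

*The iterates of the final attempt converge R-quadratically to a zero of $G$ in $\Omega$, which need not be $y^*$. They are within $\epsilon$ of it after $O(\log\log(1/\epsilon))$ linear solves and evaluations of $G$, $\nabla G$ and $\nabla^2G$. The implied constant depends on $G$, $\Omega$ and $a$.*

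**Proof** Choose $r$ and $\delta$ as in Lemma 8, with $K:=y^*+r\mathbb B$ inside an open cube $U$ whose closure lies in $\operatorname{int}\Omega$. Sard's theorem gives hypothesis (i) of Lemma 6 for almost every $a$, as before.

A zero of $H$ with $0<t\le1$ satisfies $a-y=\frac{1-t}{t}\nabla\Theta(y)$. By Lemma 8(b), the component $\Gamma$ cannot reach the boundary of $K$. This gives (ii).

If $(\bar y,0)$ is a limit point of $\Gamma$, then $\bar y\in K$ and $\nabla\Theta(\bar y)=0$. Lemma 8(a) shows that $G(\bar y)=0$, which is (iii). □

Through (10), Theorem 9 applies at every solution of an MCP near which $f$ is analytic. No growth condition is needed.

## 5 A Lower Bound

Newton's method doubles the number of correct digits with one evaluation, whereas STRIDE uses up to $6k$, with $k$ depending on the problem. We show that some dependence on the problem is unavoidable.

A *deterministic method of order $p$* chooses points $z^1,z^2,\dots\in B$, called *queries*. Each query is a function of the values and derivatives of $f$, up to order $p$, at the earlier queries. Memory and computation are unrestricted.

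**Theorem 10** *Let $B=[-1,1]^2$, $p\ge1$ and $\omega>1$. For every deterministic method of order $p$ there is an $f$, analytic on a neighborhood of $B$, such that the MCP has a unique solution $z^*$, the matrix $\nabla f(z^*)$ has rank one, and*
$$\|z^N-z^*\|\ge\exp(-\omega^N)\qquad\text{for all large }N .$$

The theorem also covers methods which report separate estimates in $B$. One inserts the estimates as additional queries and replaces $\omega$ by $\sqrt\omega$.

The proof uses perturbations which vanish at earlier queries, in the spirit of Brent, Winograd and Wolfe [4]. The solution will lie on a curve, and its position along that curve will be visible only from points extremely close to the curve.

**Proof** For a power series $h=\sum h_{\alpha\beta}z_1^\alpha z_2^\beta$, put $\|h\|_*:=\sum|h_{\alpha\beta}|2^{\alpha+\beta}$. This norm is complete and submultiplicative. It bounds $|h|$ and $\|\nabla h\|$ on $B$, and convergence in it implies convergence of all derivatives on $B$. We consider functions
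$$f=(\eta,\ \zeta^m+b\eta),\qquad\|\eta-z_1\|_*,\ \|\zeta-z_2\|_*,\ \|b\|_*\le\tfrac1{10}, \tag{13}$$
where $m\ge3$ is odd.

Write $g:=(\eta,\zeta)$. The map $z\mapsto z-g(z)$ is a contraction of $B$. Hence $g$ has a unique zero $z^*$ in $B$ and is Lipschitz of modulus $2$ there. The signs of $\eta$ at $z_1=\pm1$ force $\eta=0$ at any solution of the MCP. The signs of $\zeta^m$ at $z_2=\pm1$ then force $\zeta=0$. So $z^*$ is the only solution, and $\nabla f(z^*)$ has rank one.

Choose $k$ so that $A:=11pk^2$ satisfies $A^{1/k}<\omega$. Define
$$e_0:=1,\qquad e_\nu:=2+2p\big(1+k(e_{\nu-1}+1)\big)\quad(1\le\nu\le k),$$
and fix an odd $m\ge(e_k+2)k(p+1)+2$. Let $d_1>0$ be sufficiently small in terms of $p$, $k$ and $m$, and put $d_{j+1}:=d_j^A$.

Starting from $(\eta,\zeta,b)=(z_1,z_2,0)$, we answer the queries in phases of $k$. We modify $(\eta,\zeta,b)$ as we go, without changing any answer already given. For a query $z^i$ and the current $g$, put
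$$\mu_i:=\frac{\|g(z^i)\|}{10}<1,\qquad P_i(z):=\left(\frac{\|g(z)-g(z^i)\|^2}{25}\right)^{p}.$$
Then $\|P_i\|_*\le1$, and the derivatives of $P_i$ of orders $0,\dots,p$ vanish at $z^i$. Moreover,
$$\|g(z)\|\le\tfrac12\|g(z^i)\|\quad\Longrightarrow\quad P_i(z)\ge\mu_i^{2p}. \tag{14}$$

At the start of phase $j$, call the queries already answered *old*, and write $d:=d_j$. We maintain the invariant
$$\prod_{\text{old}}\mu_i\ge d. \tag{15}$$

*Step 1: keeping the queries away from the curve $\eta=0$.* Call the $\nu$th query $z$ of the phase *near* if $\|g(z)\|\le2^{-\nu}d$ when it is posed, and *far* otherwise. A far query is answered without any modification. Its weight $\mu_i$ is at least $d^2$.

Before answering a near query, we arrange that $|\eta(z)|\ge d^{e_\nu}$. This is already true if $|\eta(z)|\ge d^{e_{\nu-1}}/2$. Otherwise, each earlier near query $z^i$ of the phase has $|\eta(z)-\eta(z^i)|\ge d^{e_{\nu-1}}/2$, so that $P_i(z)\ge d^{2p(e_{\nu-1}+1)}$. For the old queries and the earlier far queries, (14) applies. The product $P$ of the $P_i$ over all earlier queries therefore satisfies $P(z)\ge d^{e_\nu-2}$.

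Replace $\eta$ by $\eta\pm d^2P$, choosing the sign to agree with that of $\eta(z)$. This gives the required bound. It changes neither the earlier answers nor the values of $g$ at earlier queries.

When all $k$ queries have been answered, each near query of the phase satisfies
$$\|g(z^i)\|\le d,\qquad|\eta(z^i)|\ge d^{e_k}. \tag{16}$$

*Step 2: moving the solution along the curve.* If there are no near queries, we skip Steps 2 and 3. Otherwise, let $P$ now be the product of the $P_i$ over the old and far queries only. Put $\tilde\zeta:=\zeta+\sigma P$, with $\sigma\in[0,d^2]$ to be chosen, and $\tilde g:=(\eta,\tilde\zeta)$.

Consider a near query $z$. If $\|g(z)\|>2^{-k-1}d$, then $\|\tilde g(z)\|\ge d^2$ for every such $\sigma$. Otherwise, (14) and (15) give $P(z)\ge d^{2p(2k+1)}$. The values of $\sigma$ with $|\tilde\zeta(z)|<d^3P(z)$ form an interval of length $2d^3$, and $k$ such intervals cannot cover $[0,d^2]$. We can thus choose $\sigma$ so that
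$$\|\tilde g(z)\|\ge d^{2p(2k+1)+3}\qquad\text{at every near query.} \tag{17}$$

*Step 3: concealing the move.* Let $S(Y)$ be the remainder of $Y^m$ on division by
$$\prod_{\text{near}}\big(Y-\zeta(z^i)\big)^{p+1}\big(Y-\tilde\zeta(z^i)\big)^{p+1}.$$
The coefficient of $Y^\alpha$ in $S$ is a homogeneous polynomial of degree $m-\alpha$ in the roots of the divisor. These roots have size at most $2d$, so the coefficients of $S$ are $O(d^{m-2k(p+1)})$. Define also the polynomials
$$T(Y):=\prod_{\text{near}}\left(1-\frac{Y}{\eta(z^i)}\right)^{p+1},\qquad Q(Y):=\frac{1-T(Y)}{Y}.$$
By (16), the coefficients of $Q$ are $O(d^{-e_kk(p+1)})$. The constants in these estimates depend only on $p$, $k$ and $m$. Set
$$\tilde b:=b+\big(S(\zeta)-S(\tilde\zeta)\big)Q(\eta).$$
The choice of $m$ gives $\|\tilde b-b\|_*=O(d^2)$, which is at most $d$.

Replacing $(\zeta,b)$ by $(\tilde\zeta,\tilde b)$ leaves $f_1$ unchanged. It changes $f_2$ by
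$$\big[\tilde\zeta^m-S(\tilde\zeta)\big]-\big[\zeta^m-S(\zeta)\big]-\big(S(\zeta)-S(\tilde\zeta)\big)T(\eta).$$
At a near query, each of the three terms is a multiple of the $(p+1)$st power of a function vanishing there. The whole expression is also a multiple of $\tilde\zeta-\zeta=\sigma P$, whose derivatives up to order $p$ vanish at the old and far queries. So no answer is changed. We make this replacement, which ends the phase.

*Step 4: passing to the limit.* The weights of old and far queries are unchanged. By (15) and (17), the product of all weights is now at least
$$d^{\,1+k(2p(2k+1)+4)}\ge d^A=d_{j+1}.$$
This restores (15).

The modifications in phase $j$ have total norm at most $2d_j$. For small $d_1$, the bounds (13) therefore hold throughout, and $(\eta,\zeta,b)$ converges. The limit defines a function $f$, analytic on $(-2,2)^2$, which agrees with every answer.

The value of $g$ at a query does not change after the phase of that query. Thus, with $j=\lceil N/k\rceil$,
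$$\|z^N-z^*\|\ge\tfrac12\|g(z^N)\|\ge d_{j+1}=\exp\big(-A^j\log(1/d_1)\big).$$
Since $A^{1/k}<\omega$, this exceeds $\exp(-\omega^N)$ for all large $N$. □

## 6 Conclusion

For analytic mixed complementarity problems, rank deficiency does not prevent R-quadratic convergence with a fixed amount of work per iteration. On bounded boxes, and more generally under (H2), this rate is attained from almost every starting point using first derivatives. With second derivatives it is attained from almost every point near any solution of (10).

Theorem 10 shows that the work per iteration must depend on the problem for deterministic methods of bounded order. Some hypothesis beyond smoothness is also needed, since bisection is asymptotically nearly optimal for $C^\infty$ functions of one variable [25].

Our results are asymptotic. We give no bound on the work preceding the final attempt, we have not analyzed rounding errors, and we report no computational experiments. An implementation would replace the Euler traces by an adaptive path-following code, and would need extended precision for the extrapolation.
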